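# The Price of Linearity in Estimation from Privatized Contingency Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

The best linear unbiased estimator (BLUE) is the standard tool for combining the noisy margins of a privatized contingency table. With Gaussian noise it is the best of all unbiased estimators, provided that the true counts may be arbitrary real numbers. Counts are integers, and we ask how much the BLUE loses by ignoring this. For tables with $n$ cells released under $\rho$-zero-concentrated differential privacy, we study the worst-case ratio of its variance to the minimax mean squared error. We show that 1) the ratio has a sharp threshold at $\rho=2\pi^2/\ln n$, tending to one below it and growing polynomially above it, and 2) for every fixed $\rho$ the ratio is $n^{1+o(1)}$, attained by an unbiased estimator that runs in $O(n\log n)$ time. For the cells of the detailed table, we also find the exact exponent above the threshold. For fixed $\rho$ it equals $\log_2(5/4)$.

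## 1 Introduction

Statistical agencies that use differential privacy often publish many overlapping margins of one table, each with independent noise. Awan et al. (2024) gave a scalable algorithm, SEA BLUE, that combines such a release into the BLUE of every count. They also showed that under Gaussian noise, no unbiased estimator has smaller variance.

That guarantee asks for unbiasedness at every real-valued table, whereas a data user needs it only at integer tables. Awan et al. use integrality to trim confidence intervals, but not in estimation. One might expect it to be useless there, since rounding cannot help when the noise in each count spans many integers.

We show that this expectation fails for large tables. Each noisy count carries a faint signal about the fractional part of its error, and many faint signals can reveal an error component that the counts share. We call the worst-case ratio of the BLUE's variance to the minimax risk the *price of linearity*. For tables with $n$ cells and privacy budget $\rho$, the price

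1. tends to one if $\rho\le(2\pi^2-\epsilon)/\ln n$, for a fixed $\epsilon>0$,
2. is at least a positive power of $n$ if $\rho\ge(2\pi^2+\epsilon)/\ln n$,
3. equals $n^{1+o(1)}$ for every fixed $\rho>0$, however small, and
4. equals $n^{\log_2(5/4)+o(1)}$ for fixed $\rho$ if only detailed counts are considered.

The upper bounds apply to all estimators, including biased ones. The lower bounds come from exactly unbiased estimators, applied to releases that meet all the assumptions of SEA BLUE. These releases are built to be unfavorable to the BLUE. All theorems and lemmas are proved in the appendix.

### 1.1 Related Work

Fast least squares post-processing goes back to Hay et al. (2010). Xiao et al. (2023) and Mullins et al. (2024) treat margins through the interaction spaces that we also use. The Census algorithms of Abowd et al. (2022) and Ghazi et al. (2026) impose integrality and non-negativity on their output, at the cost of bias. Rounding an estimate preserves unbiasedness but typically adds variance (see arXiv:2612.28307). In these works integrality is a constraint on the output, while we use it as information about the input. Nikolov and Tang (2023) study the optimal choice of an unbiased mechanism, whereas we take the mechanism as given.

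The closest work concerns integer parameters in statistics and satellite navigation. Hammersley (1950) studied the rounded mean. Teunissen (2003) showed that a best integer equivariant estimator always does at least as well as the BLUE. To our knowledge, the size of this gain has not been determined for noisy margins or under a privacy constraint.

Theorem 3 applies the lattice smoothing method (Micciancio and Regev, 2007; Gentry et al., 2008) in its $L^2$ form (see Debris-Alazard et al., 2023), and the variance bound of Barankin (1949). Our estimators borrow the averaging of periodic functions from Aharonov and Regev (2005), coarse-to-fine ambiguity resolution from Forssell et al. (1997), and successive decoding from Babai (1986) and Arıkan (2009).

## 2 Background and Notation

This section fixes the model and recalls two estimators. We write $\log$ for $\log_2$.

### 2.1 Contingency Tables and Privacy

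Let $\mathcal A$ be a finite set of variables, where $A\in\mathcal A$ has $|A|\ge2$ levels. For $S\subset\mathcal A$ put $n_S=\prod_{A\in S}|A|$, and let $n=n_{\mathcal A}$. The *detailed table* is $Y\in\mathbb Z_{\ge0}^n$, and its margin on $S$ is $Y^S$, with counts $Y^S_v$.

A *design* assigns a weight $w_S\ge0$ to each $S$. When $w_S>0$, every count of $Y^S$ is observed with independent $\mathcal N(0,1/w_S)$ noise. This is the Gaussian case of assumptions (A1)–(A3) of Awan et al.

The design has *budget* $\rho$ if $\sum_Sw_S\le2\rho$. It then satisfies $\rho$-zero-concentrated differential privacy for the addition or removal of one person (Bun and Steinke, 2016). We set $\gamma=2\pi^2/\rho$.

### 2.2 Interactions and the BLUE

For $R\subset\mathcal A$, let $E_R$ be the space of real tables that depend only on the variables in $R$ and sum to zero along each of them. These spaces decompose $\mathbb R^n$ orthogonally. Write $\Pi_R$ for the projections and $d_R=\prod_{A\in R}(|A|-1)$ for the dimensions. The precision form $Q(x,x')=\sum_Sw_S\langle x^S,x'^S\rangle$ acts on $E_R$ as the scalar
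$$\frac1{s_R}=\sum_{S\supset R}\frac{n\,w_S}{n_S},$$
so $s_R$ increases with $R$.

If $w_{\mathcal A}>0$, the BLUE $\hat Y$ is a sufficient statistic, and its error is Gaussian with covariance $\Sigma=\sum_Rs_R\Pi_R$. Write a count as $Y^S_v=\langle u,Y\rangle$. Then $\|\Pi_Ru\|^2$ equals $nd_R/n_S^2$ for $R\subset S$ and vanishes otherwise. Hence, whenever $S$ is contained in an observed table, the BLUE of $Y_v^S$ has variance
$$\mathrm{Var}_S=\frac n{n_S^2}\sum_{R\subset S}d_Rs_R.\tag{1}$$

### 2.3 Estimation on a Lattice

Let $\Gamma$ be a lattice spanning a Euclidean space, and let $Z$ be a nondegenerate centered Gaussian vector in that space. Define
$$g(Z)=Z-\mathbb E[Z\mid Z\bmod\Gamma].$$
The function $g$ is odd, and $g(z+x)=g(z)+x$ for $x\in\Gamma$. Thus $g(y+Z)$ is unbiased for $y\in\Gamma$. This is the estimator of Teunissen (2003). The following is an instance of the Hunt–Stein principle.

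**Lemma 1.** *The minimax mean squared error for estimating $\langle u,y\rangle$ from $y+Z$, with $y\in\Theta$, has supremum at least $\mathbb E\langle u,g(Z)\rangle^2$ over finite sets $\Theta\subset\Gamma$.*

## 3 Problem Setup and Upper Bounds

Let $\mathrm{Risk}_S=\inf_{\check Y}\sup_Y\mathbb E(\check Y-Y^S_v)^2$. The infimum is over all possibly randomized estimators, and the supremum is over non-negative integer tables. By symmetry it does not depend on $v$.

**Definition 2 (Price of Linearity).** $\Lambda(n,\rho)$ is the supremum of $\mathrm{Var}_S/\mathrm{Risk}_S$ over all table shapes with at most $n$ cells, all designs with budget $\rho$, and all $S$ contained in an observed table. $\Lambda_{\rm det}(n,\rho)$ is the same supremum with $S=\mathcal A$.

**Theorem 3.** *For every design with budget $\rho$ and every such $S$:*

1. *If $\gamma>2$, then $\mathrm{Risk}_S\ge(1-12\gamma ne^{-\gamma})\mathrm{Var}_S$.*
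2. *$\mathrm{Var}_S\le(\sinh 1+n\sinh2\rho)\,\mathrm{Risk}_S$.*

**Example 4 (Census Table Sizes).** The redistricting table used by Awan et al. has $n=2016$ cells per geography. With Gaussian noise and $\rho=1$, no estimator improves on the worst-case mean squared error of the BLUE by more than $0.13\%$, whatever the design. For their larger table, with $n=1{,}227{,}744$, the bound is below $1\%$ at $\rho=0.8$.

In all asymptotic statements, $n\to\infty$, the budget $\rho=\rho_n$ is bounded above, and
$$\frac{2\pi^2}{\rho\ln n}\to\beta .$$
A fixed budget has $\beta=0$. Part 1 of Theorem 3 gives $\Lambda\to1$ when $\beta>1$, and part 2 gives $\Lambda=O(n)$ in every case. We show next that both the threshold and the exponent are sharp.

## 4 A Nonlinear Collection Step

The collection step of SEA BLUE sums detailed estimates up to their margins, and the errors accumulate. Our estimator removes the accumulated error at each level of a hierarchy.

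### 4.1 Reading an Interaction Modulo One

Let $B$ consist of $r$ binary variables with levels $\pm1$, and let $\chi(x)=\prod_ix_i$. For an integer table $Y$ on $B$, put
$$X=\chi Y,\qquad\theta=2^{-r}\sum_xX(x).$$
The number $\theta$ is the highest-order interaction. The proper margins of a real-valued table contain no information about it. For an integer table they determine it modulo one, and this survives heavy noise.

**Lemma 5.** *Observe each of the $r$ margins that omit one variable, with weight $q/r$. Let $H$ be the BLUE of $X-\theta$. Each entry of $H$ has the same variance $t\le(1+6/r)/q$. The phase*
$$\omega=\frac1{2\pi}\arg\sum_xe^{-2\pi iH(x)}$$
*equals $\theta+\varepsilon$ modulo one, where $\varepsilon$ is an odd function of the noise alone and*
$$\mathbb P(|\varepsilon|>c)\le4e^{-c^2/\eta}\quad(c>0),\qquad\eta=\frac{2\pi^2r}{q}\,2^{-r}e^{4\pi^2t}.$$

### 4.2 The Cascade

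Add variables $G_1,\dots,G_L$ with $\nu$ levels each, and view them as nested geographies. A *node* $y$ of depth $\ell$ is a value of $(G_1,\dots,G_\ell)$. Each node has a table on $B$ with interaction $\theta_y$. The interaction of a parent is the sum of those of its children.

For $0\le\ell\le L$ and $A\in B$, give the table $(B\setminus\{A\})\cup\{G_1,\dots,G_\ell\}$ weight $q_\ell/r$, where
$$q_0=\rho/r,\qquad q_1=\dots=q_L=2\rho(1-1/r)/L.$$
Give the detailed table weight $r^22^{-r}$. This design has budget $\rho$ once $r^32^{-r}\le\rho$. Lemma 5 supplies $H_y$ and $\omega_y$ at every node.

**Definition 6 (Cascade Estimator).**

1. At each leaf, let $\acute\theta_y$ be the interaction computed from the noisy detailed table.
2. Working upward, at each node other than the root let $\hat\theta_y$ be the point of $\omega_y+\mathbb Z$ nearest to $\acute\theta_y$. At each parent, let $\acute\theta_y$ be the sum of $\hat\theta$ over its children.
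3. Estimate $Y^B$ by $\chi\cdot(H_{\rm root}+\acute\theta_{\rm root})$.

For example, suppose that a leaf has $\theta_y=7.375$, $\acute\theta_y=7.21$ and $\omega_y=0.376$. Step 2 returns $7.376$. Ten thousand independent errors of this size sum to about $0.1$, so the parent can be corrected in the same way.

**Theorem 7.** *For every integer $L\ge1$ with $\beta L<1$,*
$$\Lambda(n,\rho)\ge n^{L(1-\beta L)/(L+1)-o(1)}.$$
*This gain is achieved by the cascade estimator, which is unbiased and uses $O(n\log n)$ arithmetic operations.*

Taking $L=1$, or letting $L\to\infty$ when $\beta=0$, and combining with Theorem 3 gives our first main result.

**Corollary 8.** *If $\beta>1$, then $\Lambda\to1$. If $\beta<1$, then $\Lambda\ge n^{(1-\beta)/2-o(1)}$. If $\beta=0$, and in particular for every fixed $\rho$, then $\Lambda=n^{1+o(1)}$.*

To obtain self-consistent unbiased estimates of all tables, spread the difference between the cascade estimate and $\hat Y^B$ evenly over the leaves of $\hat Y$. The error law does not depend on $Y$, so the distribution-free Monte Carlo intervals of Awan et al. remain valid.

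**Remark 9 (Discrete Gaussian Noise).** For fixed $\rho$, a gain of $n^{1-o(1)}$ also occurs with the discrete Gaussian noise used by the Census Bureau (Canonne et al., 2020). The argument follows the proof of Theorem 7.

## 5 The Exact Price for Detailed Counts

The cascade improves a margin by using the finer tables beneath it. A detailed count has no such tables, and its price turns out to be smaller. Let $h$ be the binary entropy function. For $0\le\beta<1$, let $\tau_\beta$ be the largest $\tau\in(0,1/5]$ with $h(\tau)\le1-\beta$, and put
$$\alpha(\beta)=h(\tau_\beta)-2\tau_\beta .$$
Then $\alpha(\beta)=\log(5/4)\approx0.322$ for $\beta\le1-h(1/5)\approx0.278$. Beyond that point, $\alpha$ decreases to $0$ as $\beta\uparrow1$.

**Theorem 10.** *If $0\le\beta<1$, then $\Lambda_{\rm det}(n,\rho)=n^{\alpha(\beta)+o(1)}$. The lower bound is attained for all cells simultaneously by a randomized unbiased estimator. For fixed $\rho$, this estimator uses $n^{1+o(1)}$ arithmetic operations.*

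For the upper bound, we find a space of high-order interactions that accounts for the BLUE's variance up to a logarithm. Two conditions are needed to remove the noise in this space. Its dimension must be at most about $n^{1-\beta}$, and its integer points must be sparse relative to the noise. An entropy inequality turns these conditions into $\alpha(\beta)$ and shows that binary variables are the worst case.

For the lower bound, the design measures a family of high-order interactions poorly. We estimate their sum modulo one and then remove the ambiguity with the following lemma. Split a function $f$ on $\{\pm1\}^j$ into
$$f^-=f(1,\cdot)-f(-1,\cdot),\qquad f^+=\tfrac12\big(f(1,\cdot)+f(-1,\cdot)\big).$$
Repeating the split along any binary tree of depth at most $j$ leaves one function at each leaf.

**Lemma 11 (Unwrapping).** *If $f$ is known modulo one, and every value of every leaf function is known with error less than $1/2$, then $f$ can be recovered exactly in $O(j2^j)$ operations.*

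## 6 Discussion and Future Work

Whether the BLUE is always nearly optimal depends on the product $\rho\ln n$. Below $2\pi^2$, SEA BLUE is asymptotically minimax for every count and every design. No fixed budget gives such a guarantee for all table sizes. The privacy guarantee is unaffected, since our estimators are post-processing. However, the BLUE's standard errors can greatly overstate the uncertainty left in a release.

Our results concern the worst design, and we do not claim large gains for the designs now in use. We have not determined the exponent of $\Lambda$ for $0<\beta<1$, or the threshold constant under discrete Gaussian noise. We also do not know whether $\alpha(\beta)$ can be reached in polynomial time when $\beta>0$.

## Appendix A. Proofs and Technical Details

A probability is *negligible* if it is $O(n^{-C})$ for every $C$. By Cauchy–Schwarz, a negligible event contributes $o(1)$ to the mean square of an error whose fourth moment is polynomial in $n$. Note that $\beta<1$ implies $1/\rho=O(\ln n)$.

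We use standard facts about heat flow on a torus. Let $Z_t\sim\mathcal N(0,tI)$, and let $p_t$ be the density of $Z_t\bmod\Gamma$ relative to the uniform distribution. Put
$$K(t)=\int p_t\ln p_t\ge0,\qquad J(t)=\int\frac{\|\nabla p_t\|^2}{p_t}=t^{-2}\,\mathbb E\big\|\mathbb E[Z_t\mid Z_t\bmod\Gamma]\big\|^2 .$$
Then $K'=-J/2$ (de Bruijn's identity), and $J$ is nonincreasing.

### Proof of Lemma 1

Fix a basis of $\Gamma$. Put the uniform prior on the set $\Theta_j$ of lattice points with coordinates in $[-j,j]$. The posterior law of the noise is the Gaussian density restricted to $Z+y-\Theta_j$ and normalized. If $y\in\Theta_{j-\sqrt j}$, this set contains $Z+\Theta_{\sqrt j}$. So for each $Z$, the posterior variance of $\langle u,y\rangle$ tends to $\mathrm{Var}(\langle u,Z\rangle\mid Z\bmod\Gamma)$, uniformly over such $y$. These $y$ have prior mass tending to one. Fatou's lemma gives the claimed lower bound on the limit inferior of the Bayes risks. ∎

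### Proof of Theorem 3

Adding weight $\epsilon$ to the detailed table cannot increase $\mathrm{Risk}_S$, and (1) is continuous as $\epsilon\to0$. We may therefore assume $w_{\mathcal A}>0$.

Take $\Gamma=\mathbb Z^n$ and $Z\sim\mathcal N(0,\Sigma)$. The covariance of $g(Z)$ commutes with all permutations of the levels of each variable. It therefore equals $\sum_Rm_R\Pi_R$ for some $0\le m_R\le s_R$. Every finite subset of $\mathbb Z^n$ can be translated into $\mathbb Z^n_{\ge0}$, so Lemma 1 gives
$$\mathrm{Risk}_S\ge\mathbb E\langle u,g(Z)\rangle^2=\frac n{n_S^2}\sum_{R\subset S}d_Rm_R.\tag{2}$$

1) By (1) and (2), it suffices to prove that for $\gamma>2$,
$$\sum_Rd_R(1-m_R/s_R)\le12\gamma ne^{-\gamma}.\tag{3}$$
The left side is $J(1)$ for the lattice $\Sigma^{-1/2}\mathbb Z^n$. This lattice has a basis of vectors with squared length $\sum_Sw_S\le2\rho$. Its Gram–Schmidt vectors $b_i^*$ are no longer. By Jensen and Parseval,
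$$K(t)\le\ln\int p_t^2=\ln\sum_ye^{-4\pi^2t\|y\|^2},$$
where $y$ runs over the dual lattice.

A dual vector is specified by its integer inner products $j_1,\dots,j_n$ with the basis. Its coordinate along $b_i^*$ is $(j_i-c_i)/\|b_i^*\|$, where $c_i$ depends only on $j_1,\dots,j_{i-1}$. Sum over $j_n,\dots,j_1$ in turn. By Poisson summation each sum is largest at $c_i=0$, so it is at most $\sum_{j\in\mathbb Z}e^{-t\gamma j^2}$. For $t=1-1/\gamma$ this yields
$$K(t)\le\frac{2ne^{1-\gamma}}{1-e^{-3}}\le6ne^{-\gamma}.$$
Finally $J(1)\le2K(t)/(1-t)$, which proves (3).

2) For $x\in\mathbb Z^n$ let $\mathcal L_x=\exp(Q(x,Z)-Q(x,x)/2)$. Then $\mathbb E[g(Z)\mathcal L_x]=\mathbb Eg(Z+x)=x$ and $\mathbb E[\mathcal L_x\mathcal L_{x'}]=e^{Q(x,x')}$. Cauchy–Schwarz against $\sum_i(\mathcal L_{x_i}-\mathcal L_{-x_i})/2$ gives, for any vector $u$ and integer tables $x_i$,
$$\Big\langle u,\sum_ix_i\Big\rangle^2\le\mathbb E\langle u,g(Z)\rangle^2\,\sum_{i,j}\sinh Q(x_i,x_j).\tag{4}$$
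Using one table, the indicator of a cell counted by $Y^S_v$, we get $\mathrm{Risk}_S\ge1/\sinh2\rho$.

Now suppose $s_R\ge2^{|R|}$. For each value $y$ of the variables outside $R$, let $x_y=\bigotimes_{A\in R}(\mathbf e_1-\mathbf e_2)\otimes\mathbf e_y$. Its margin on $S'$ vanishes unless $S'\supset R$, so
$$0\le Q(x_y,x_{y'})\le2^{|R|}\sum_{S'\supset R}w_{S'}\le2^{|R|}/s_R\le1 .$$
Apply (4) with $u=\sum_yx_y\in E_R$. The double sum is at most $\sinh(1)Q(u,u)=\sinh(1)\|u\|^2/s_R$, so $m_R\ge s_R/\sinh1$.

Hence $s_R\le m_R\sinh1+2^{|R|}$ for every $R$. Since $\sum_{R\subset S}d_R2^{|R|}=\prod_{A\in S}(2|A|-1)\le n_S^2$, equations (1) and (2) give $\mathrm{Var}_S\le\sinh(1)\mathrm{Risk}_S+n$. Combine this with $\mathrm{Risk}_S\ge1/\sinh2\rho$. ∎

### Proof of Lemma 5

Write $H=X-\theta+Z$. For $R\ne B$ we have $s_R=r/(2q(r-|R|))$. So the covariance of $Z$ has norm at most $r/(2q)$, and
$$t=\frac r{2q}\,2^{-r}\sum_{j=1}^r\binom rj\frac1j\le\frac r{2q}\Big(\frac2{r+1}+\frac{12}{(r+1)(r+2)}\Big)\le\frac{1+6/r}q .$$
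Here we used $\frac1j\le\frac1{j+1}+\frac3{(j+1)(j+2)}$.

Because $X$ is integer-valued, $\varepsilon=\frac1{2\pi}\arg U$ with $U=2^{-r}\sum_xe^{-2\pi iZ(x)}$. The mean of $U$ is $a=e^{-2\pi^2t}$. The inequality $|\arg z|\le\pi|z-1|$ gives $|U-a|\ge2a|\varepsilon|$.

The real and imaginary parts of $U$ are Lipschitz functions of a standard Gaussian vector, with squared constant $4\pi^22^{-r}\cdot r/(2q)=a^2\eta$. If $|\varepsilon|>c$, one of them deviates from its mean by more than $\sqrt2ac$. Gaussian concentration gives the bound. ∎

### Proof of Theorem 7

Fix $\kappa$ with $(1+\beta L^2)/(L+1)<\kappa<1$. Let $r=\lfloor\kappa\log n\rfloor$ and $\nu=\lfloor(n/2^r)^{1/L}\rfloor$. For large $n$ the design has budget $\rho$. Only the detailed table contains $B$, so $s_B=2^r/r^2$. The term $R=B$ in (1) gives
$$\mathrm{Var}_B\ge\nu^L/r^2=n^{1-\kappa+o(1)}.$$

At depths $1,\dots,L$, Lemma 5 applies with $4\pi^2t\le(\beta L+o(1))\ln n$. Therefore
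$$\nu\eta\le n^{(1-\kappa)/L-\kappa+\beta L+o(1)}\le n^{-c}$$
for some $c>0$. The errors $\varepsilon_y$ at distinct nodes are independent and symmetric. So a sum of $\nu$ of them is sub-Gaussian with variance proxy $O(\nu\eta)$. At a leaf, $\acute\theta_y-\theta_y\sim\mathcal N(0,r^{-2})$. There are at most $n$ nodes. Outside a negligible event, all of the following are thus below $1/4$ in absolute value:

- the errors $\acute\theta_y-\theta_y$ at the leaves,
- the errors $\varepsilon_y$ at positive depth,
- the sum of $\varepsilon$ over the children of each parent.

In that case, induction from the leaves gives $\hat\theta_y=\theta_y+\varepsilon_y$, and so $|\acute\theta_{\rm root}-\theta_{\rm root}|<1/4$.

Each correction in step 2 is at most $1/2$ in size, so the root error has fourth moment $O(n^4)$. Its mean square is therefore $O(1)$. Adding the error of $H_{\rm root}$ gives mean squared error $O(1+r/\rho)=n^{o(1)}$ for every count of $Y^B$. Letting $\kappa$ decrease to its lower limit proves the bound.

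The error $\hat\theta_y-\theta_y$ is always the point of $\varepsilon_y+\mathbb Z$ nearest to $\acute\theta_y-\theta_y$. By induction, the final error is almost surely an odd function of the noise alone, so the estimator is unbiased. Each $H_y$ costs $O(r2^r)$ operations by the fast Walsh–Hadamard transform, and there are at most $2\nu^L$ nodes. ∎

*Details for Remark 9.* Take the design above for budget $(\ln n)^{-1/2}$, which has $\beta=0$. Each of its noise variances $\sigma^2$ is at least of order $(\ln n)^{3/2}$. Release each count with discrete Gaussian noise of parameter $\sigma^2/2$. This uses budget $2(\ln n)^{-1/2}\le\rho$ and multiplies the BLUE's variance by $1/2+o(1)$. Let the analyst add $\mathcal N(0,\sigma^2/2)$ noise. By Poisson summation, the total noise in each count has density within a factor $1+O(e^{-\pi^2\sigma^2/2})$ of the $\mathcal N(0,\sigma^2)$ density. Negligible events therefore remain negligible. The symmetry and fourth moment arguments are unchanged.

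### Proof of the Upper Bound in Theorem 10

The bounds below increase with the number of cells, so we write $n$ for that number. Among the eigenvalues $s_{(1)}\ge\dots\ge s_{(n)}$ of $\Sigma$, some $s=s_{(i)}$ satisfies $i\,s\ge\operatorname{tr}\Sigma/(1+\ln n)$. Let $\mathcal U=\{R:s_R\ge s\}$, which is closed under supersets. Let $E=\bigoplus_{R\in\mathcal U}E_R$ and $D=\dim E\ge i$. Then
$$\mathrm{Var}_{\mathcal A}\le(1+\ln n)\,Ds/n.\tag{5}$$
If $\gamma>2$ and $D\ge24\gamma ne^{-\gamma}$, then (2) and (3) give $\mathrm{Risk}_{\mathcal A}\ge Ds/(2n)$, and the ratio is $O(\ln n)$. We may therefore assume
$$D\le n^{1-\beta+o(1)}.\tag{6}$$

*A lattice in $E$.* For a variable with $I$ levels, use the basis $b_i=\mathbf e_i-\mathbf e_{i+1}$ for $i<I$, and $b_I=\mathbf e_I$. Its first $I-1$ Gram–Schmidt vectors are contrasts with squared lengths $(i+1)/i$, whose product is $I$. The last is constant, with squared length $1/I$.

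For a multi-index $\mathbf i$, form the tensor products $b_{\mathbf i}$ and $b^*_{\mathbf i}$. Then $b^*_{\mathbf i}\in E_{R(\mathbf i)}$, where $R(\mathbf i)=\{A:i_A<|A|\}$. The set $\mathcal I=\{\mathbf i:R(\mathbf i)\in\mathcal U\}$ has $D$ elements and is closed under decreasing a coordinate. So the families $(b_{\mathbf i})$ and $(b^*_{\mathbf i})$, for $\mathbf i\in\mathcal I$, are related by a unitriangular matrix. The first family generates a lattice $\Gamma\subset\mathbb Z^n$ that spans $E$ and has squared covolume
$$\Delta^D:=\prod_{\mathbf i\in\mathcal I}\|b_{\mathbf i}^*\|^2 .$$
This is a positive integer, and each factor is at most $2^{|\mathcal A|}\le n$. Hence $1\le\Delta\le n$.

*Case 1: $s>\Delta$.* Let $Z_t\sim\mathcal N(0,tI)$ on $E$. Let $g_t$ be the corresponding function $g$ for $\Gamma$, and put $M(t)=\mathbb E\|g_t(Z_t)\|^2$. When $Y$ is restricted to a translate of $\Gamma$, the sufficient statistic $\hat Y$ can be simulated from $Y+Z_s$ by adding independent noise. Applying Lemma 1 to each cell and summing gives $\mathrm{Risk}_{\mathcal A}\ge M(s)/n$.

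We need two bounds on $M$. First, $Z_t$ minus its entrywise rounding is a function of $Z_t\bmod\Gamma$, and $\mathrm{round}(z)^2\le(2z)^4$. So $M(t)\le48nt^2$.

The second is a form of the inequality of Stam (1959). For $t\le s$ let $j=\lfloor s/t\rfloor$. Take Gaussian vectors $W_1,\dots,W_j$, independent of $Z_t$, with $\mathrm{Cov}(W_a,W_{a'})=(s\mathbf 1_{a=a'}-t)I$. Then the $Z_t+W_a$ are independent copies of $Z_s$. The average of the $g_s(Z_t+W_a)$ has mean square $M(s)/j$. It differs from $Z_t$ by a function of $Z_t\bmod\Gamma$ and the $W_a$. Hence $M(t)\le M(s)/j\le2tM(s)/s$.

The conditional entropy of $Z_t$ given $Z_t\bmod\Gamma$ equals $\frac D2\ln(2\pi et/\Delta)+K(t)$. It tends to zero as $t\to0$, and its derivative is $M(t)/(2t^2)$. Integrate up to $s$, using the first bound below $t=1/(48n)$ and the second above:
$$\frac D2\ln\frac{2\pi es}\Delta\le\frac12+\frac{M(s)}s\ln(48ns).$$
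With $y=\ln(s/\Delta)>0$, it follows that
$$\frac{M(s)}s\ge\frac D2\cdot\frac{1+y}{\ln(48n^2)+y}\ge\frac D{2\ln(48n^2)} .$$
By (5), the ratio is $O(\ln^2n)$.

*Case 2: $s\le\Delta$.* By (5) and $\mathrm{Risk}_{\mathcal A}\ge1/\sinh2\rho$, it suffices to show that $D\Delta/n\le n^{\alpha(\beta)+o(1)}$.

Draw $\mathbf i$ uniformly from $\mathcal I$. For a variable $A$ with $I$ levels, let $\tau=\mathbb P(i_A=I)$. The other values of $i_A$ are equally likely. Define
$$H_A=h(\tau)+(1-\tau)\log(I-1),\qquad C_A=\Big(1+\tau-\frac{1-\tau}{I-1}\Big)\log I .$$
Subadditivity of entropy gives $\log D\le\sum_AH_A$, and the definition of $\Delta$ gives $\log(n/\Delta)=\sum_AC_A$.

Let $\lambda=2/h'(\tau_\beta)$, which lies in $(0,1]$ because $h'(1/5)=2$. By concavity,
$$\psi:=\max_\tau\big(\lambda h(\tau)-2\tau\big)=\lambda h(\tau_\beta)-2\tau_\beta\ge0 .$$
We claim that $\lambda H_A-C_A\le\psi\log I$. For $I=2$ this is the definition of $\psi$. For $I\ge3$ we have $C_A\ge\frac12\log I$, and maximizing over $\tau$ gives
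$$H_A-C_A\le\log\big((I-1)I^{1/(I-1)-1}+I^{-2}\big)\le\tfrac14\log I .$$
For the last step, the argument of the logarithm is below $1.27$ when $I\in\{3,4\}$, and it is always at most $I^{1/(I-1)}$. Since $h(1/5)-2/5=\log(5/4)>1/4$,
$$\frac{\lambda H_A-C_A}{\log I}\le\frac\lambda4-\frac{1-\lambda}2\le\lambda h(1/5)-\frac25\le\psi ,$$
which proves the claim. Summing over $A$ and using (6),
$$\log(D\Delta/n)\le(1-\lambda)\log D+\psi\log n\le\big((1-\lambda)(1-\beta)+\psi+o(1)\big)\log n .$$
Either $\lambda=1$ or $h(\tau_\beta)=1-\beta$. In both cases the coefficient is $\alpha(\beta)+o(1)$. ∎

### Proof of Lemma 11

At a leaf, take the point of the known residue class nearest to the approximation. At an internal node, $f^-$ is known modulo one, so recover it recursively. Then $f^+=f(1,\cdot)-f^-/2$ is known modulo one, so recover it as well. Return $f(\pm1,\cdot)=f^+\pm f^-/2$. Each level of the tree costs $O(2^j)$ operations. ∎

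We also use three properties that hold on arbitrary inputs, ties aside, by induction on the tree:

- The procedure is odd.
- Adding a function to the residues, and its leaf functions to the approximations, adds that function to the output.
- The leaf values of the output are within $1/2$ of the supplied approximations.

### Proof of the Lower Bound in Theorem 10

Fix $\tau\in(0,1/5]$ with $h(\tau)<1-\beta$. Let $b=\lfloor\sqrt{\log n}\rfloor$ and $k=b^2$, so that $2^k=n^{1-o(1)}$. Take $k$ binary variables in three groups:

- $B$, with $2b$ variables,
- $C$, with $6b$ variables,
- $F$, with $b-8$ blocks of $b$ variables each.

Write cells as $(x,y,z)$ accordingly. Let $\chi_T$ be the product of the variables in $T$, and expand the integer table $X=\chi_{\mathcal A}Y$ as $\sum_TX_T\chi_T$.

Call $T$ *light* if $T\subset F$ and $T$ has at most $\tau b$ elements in each block. There are $D=n^{h(\tau)+o(1)}$ light sets. Let $\mathcal W$ be the span of their characters, viewed as functions of $z$, and let $\xi=\sum_{T\text{ light}}X_T\chi_T\in\mathcal W$.

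*The design.* Observe

1. the tables that omit one variable of $B$, with equal weights summing to $2\rho(1-1/k)$,
2. the tables that omit one variable of $C$, or $\lfloor\tau b\rfloor+1$ variables of one block, each with weight $w'=\rho/(k^22^b)$,
3. the detailed table, with weight $w=k^24^{\tau k}2^{-k}$.

For large $n$, the second and third groups each have total weight at most $\rho/k$, so the budget is $\rho$. A table of weight $w_S$ gives independent Gaussian estimates of the $X_T$ with $T\supset\mathcal A\setminus S$, each with variance $n_S/(4^kw_S)$. Light coefficients appear only in the detailed table. Hence
$$\mathrm{Var}_{\mathcal A}\ge D/(2^kw)=n^{h(\tau)-2\tau+o(1)}.$$
It remains to estimate $X$ with mean squared error $O(1+1/\rho)$ per cell. Letting $\tau\uparrow\tau_\beta$ then finishes the proof.

*Step 1: everything except $\xi$.* Let $\theta(y,z)$ be the average of $X$ over $x$. By Lemma 5, the first group of tables estimates $X-\theta$ with variance at most $(1+o(1))/(2\rho)$, independently across $(y,z)$.

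The second group estimates every coefficient of $\theta-\xi$, that is, every $X_T$ with $T\subset C\cup F$ not light. Use one table for each such $T$, and use zero for light $T$. Add independent noise so that all $T\subset C\cup F$ have error variance exactly $1/(2^kw')$. The resulting estimate of $\theta-\xi$ has independent errors across $(y,z)$, of variance $2^{-2b}/w'=o(1/\rho)$.

The sum $P$ of the two estimates is a Gaussian unbiased estimate of $X-\xi$. Fix a value $x_0$. Since $X$ is integer-valued,
$$-P(x_0,y,z)\equiv\xi(z)+\varepsilon_y(z)\pmod1 .$$
The $\varepsilon_y(z)$ are i.i.d. centered Gaussians, and $a:=\mathbb E\cos2\pi\varepsilon_y(z)\ge n^{-\beta/2-o(1)}$.

*Step 2: constant correlation with $\xi$.* Call a random function of $z$ *invariant* if its law is unchanged by flipping any variable, by permuting variables within a block, and by negation. For each $y$ we produce $\xi+\delta_y$ modulo one, where the $\delta_y$ are i.i.d., invariant, and have $\mathbb E\cos2\pi\delta_y(z)$ bounded below by a positive constant. For fixed $\rho$, simply take $\delta_y=\varepsilon_y$.

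In general we use a Gibbs estimator, analyzed in the manner of Zhang (2006). The space $\mathcal W$ is spanned by the $0/1$-valued monomials $\prod_{i\in T}(1+z_i)/2$ with $T$ light. So $\mathcal W$ modulo one is a compact group. Its Haar measure $\mu$ is the image of the uniform measure on the $D$ coefficients modulo one.

Draw a point $\xi'$ of this group with $\mu$-density proportional to $\exp\big(\frac a2\sum_z\cos2\pi(\xi'-\xi-\varepsilon_y)(z)\big)$, which depends only on the data. The error $\delta=\xi'-\xi$ is invariant. Its conditional density is proportional to $e^{aG(\delta)/2}$, where
$$G(\delta)=\sum_z\big[\cos2\pi(\delta-\varepsilon_y)(z)-\cos2\pi\varepsilon_y(z)\big].$$
Put $d(\delta)=\sum_z(1-\cos2\pi\delta(z))$. For fixed $\delta$, the sum $G(\delta)$ has mean $-a\,d(\delta)$ and independent terms bounded by $2|\sin\pi\delta(z)|$. Hoeffding's lemma gives $\mathbb Ee^{aG(\delta)/2}\le e^{-a^2d(\delta)/4}$.

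If all coefficients of $\delta$ lie within $n_F^{-2}$ of zero, then $|G(\delta)|\le2\pi$. So the normalizing constant is always at least $e^{-\pi}n_F^{-2D}$. It follows that the random error satisfies $\mathbb Ee^{a^2d(\delta)/4}\le e^\pi n_F^{2D}$. By Jensen's inequality,
$$\mathbb E\,d(\delta)\le4(\pi+2D\ln n_F)/a^2\le n^{h(\tau)+\beta+o(1)}=o(n_F).$$
Invariance now gives $\mathbb E\cos2\pi\delta(z)=1-o(1)$ for every $z$.

*Step 3: averaging.* Divide the $2^{6b}$ values of $y$ into $2^{3b}$ groups of size $2^{3b}$. In group $j$, take $\frac1{2\pi}\arg\sum_ye^{2\pi i(\xi+\delta_y)(z)}$. This gives $\xi+\zeta_j$ modulo one, where the $\zeta_j$ are i.i.d., invariant, and take values in $[-1/2,1/2]$. Hoeffding's inequality gives $\mathbb P(|\zeta_j(z)|>2^{-b}/32)\le4e^{-c2^b}$ for some $c>0$, which is negligible. Consequently $\mathbb E\zeta_j(z)^2\le4^{-b}/256$. Outside a negligible event, all the differences $\zeta_1-\zeta_j$ are determined by their observed residues.

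*Step 4: unwrapping.* Apply Lemma 11 to $f=\xi+\zeta_1$. Split block by block. Stop at the end of a block if the set $T$ of differenced variables is not light, or if no blocks remain. Let $F'$ be the set of variables processed at a leaf. A leaf value is then $\phi(f)=2^{|T|}\operatorname{avg}_{F'}(f\chi_T)$, with the other variables held fixed. We approximate $\phi(\xi)$ and $\phi(\zeta_1)$ separately.

If $T$ is not light, then $\phi(\xi)=0$. Otherwise $F'=F$ and $\phi(\xi)=2^{|T|}X_T$. The detailed table estimates this with variance at most $4^{\tau k}/(2^kw)=k^{-2}$. The error is below $1/4$ outside a negligible event.

Next let $\zeta$ have the law of $\zeta_j$, with Fourier coefficients $\zeta_{T'}$. Invariance under flips makes distinct coefficients uncorrelated, so
$$\mathbb E\phi(\zeta)^2=4^{|T|}\sum_{T':\,T'\cap F'=T}\mathbb E\zeta_{T'}^2 .$$
Suppose $T$ has $t_i$ elements in the $i$th processed block. Permutations within blocks carry this sum to $\prod_i\binom b{t_i}$ equal sums over disjoint sets of coefficients. Their total is at most $\mathbb E\zeta(z)^2$. In every processed block but the last, $t_i\le b/5$, so $\binom b{t_i}\ge4^{t_i}$. Therefore
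$$\mathbb E\phi(\zeta)^2\le4^b\,\mathbb E\zeta(z)^2\le1/256 .$$
By Chebyshev's inequality, $\mathbb P(|\phi(\zeta_j)|>1/8)\le1/4$. So, outside a negligible event, the median over $j$ of $\phi(\zeta_1-\zeta_j)$ is within $1/8$ of $\phi(\zeta_1)$.

A union bound shows that, outside a negligible event, all $n_F$ leaf values are known to within $3/8$. Lemma 11 then returns $\hat f=\xi+\zeta_1$.

*Conclusion.* Estimate $Y$ by $\chi_{\mathcal A}(P+\hat f)$. Outside a negligible event, $|\hat f-\xi|\le1/2$. In every case, each leaf value of $\hat f-\xi$ is bounded by $O(n)$ plus the absolute value of a Gaussian of variance at most one. Each entry of $\hat f-\xi$ is a combination of at most $n$ leaf values with coefficients in $[-1,1]$. The fourth moment of the error is thus polynomial in $n$, and the mean squared error is $O(1+1/\rho)$.

By the properties listed after Lemma 11, the error has a symmetric law that does not depend on $Y$. The estimator is therefore unbiased. For fixed $\rho$, take $\tau=1/5$. Step 2 then needs no computation, and there are $n^{o(1)}$ observed tables. Fast Walsh–Hadamard transforms carry out the other steps in $n^{1+o(1)}$ operations. ∎
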